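\documentclass[pre,preprint,nofootinbib]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Continuous Limits of ADMM and \\ Accelerated ADMM by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fran\c ca, Robinson and Vidal identified the continuous limits of the
alternating direction method of multipliers and of its accelerated variant.
Their derivation treats the iterates as samples of smooth curves and expands
these curves in the time step. This paper gives a shorter proof, which sums the
recursion instead. In the accelerated case, one telescoping identity yields
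both the differential equation and the smoothness of the limit, and the singular
damping coefficient never has to be estimated. With no further assumption on
the objective, we also prove that continuous limits exist, which the original
derivation presupposes.
\end{abstract}

\maketitle

\section{Introduction}

The passage from a recursion to a differential equation goes back to Euler,
Cauchy and Peano, and it can be made in two ways. One can suppose that the
iterates lie on a smooth curve and apply Taylor's theorem, or one can add up
the steps and recognize a Riemann sum. The first way is customary for
accelerated optimization algorithms, whose limiting equations have a friction
coefficient that blows up at the initial time. This paper shows that the second
way is shorter, and needs weaker hypotheses, for the alternating direction
method of multipliers (ADMM) and its accelerated variant (A-ADMM). The reason is
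that the recursion telescopes once the denominator of the momentum coefficient
is cleared.

\subsection{Related work}

ADMM \cite{Glowinski:1975,Gabay:1976,Boyd:2011} is a splitting method for the
problem
\begin{equation}
\label{eq:problem}
\min_{x\in\R^n,\, z\in\R^m} \ f(x) + g(z) \qquad \text{subject to} \ \ z = Ax,
\end{equation}
and A-ADMM \cite{Goldstein:2014} adds Nesterov's momentum \cite{Nesterov:1983}
to it. Put $V(x) = f(x) + g(Ax)$. Fran\c ca, Robinson and Vidal
\cite[Theorems 2 and 3]{Franca:2018} showed that, as the penalty parameter
tends to infinity, the continuous limit of ADMM is the \emph{ADMM flow}
\begin{equation}
\label{eq:flow1}
\dot X + (A^TA)^{-1}\nabla V(X) = 0, \qquad X(0) = x_0,
\end{equation}
and that of A-ADMM is the \emph{A-ADMM flow}
\begin{equation}
\label{eq:flow2}
\ddot X + \frac{r}{t}\dot X + (A^TA)^{-1}\nabla V(X) = 0, \qquad
X(0) = x_0, \quad \dot X(0) = 0.
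\end{equation}
These are the main results of their paper, the rest of which studies the two
flows.

Their proof for A-ADMM represents each of the five sequences in the algorithm
by a curve, as smooth as the computation requires. It then uses a second-order
Taylor expansion in each coordinate, an expansion of the momentum coefficient
at fixed $t>0$, a limit argument for the extrapolated multiplier, and a mean
value argument for the initial velocity. The shortest derivation we know, in
the sequel \cite[Sec.~3]{Franca:nonsmooth}, has the same outline and quotes the
limits of the difference quotients. The splitting interpretation in
\cite{Franca:2021} also rests on local expansions. The representation by smooth
curves is a real hypothesis: with time step $\delta$, adding $(-1)^k\delta^2$
to a sequence leaves its limit unchanged but shifts its second difference
quotient by $\pm 4$.

For ADMM without momentum, continuous limits have since been obtained for
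nonsmooth \cite{Yuan:2019} and stochastic \cite{Zhou:2020} variants. With
momentum, the closest convergence theorem is that of Su, Boyd and Cand\`es
\cite[Theorem 2]{Su:2016} for Nesterov's gradient method with a Lipschitz
gradient. Its proof regularizes the friction near $t=0$, compares the algorithm
with an Euler scheme for the regularized equation, and estimates early and late
iterations separately.

Our ingredients are classical. Summation followed by compactness is the method
of the Cauchy--Peano existence theorem \cite[Chap.~1]{Coddington:1955}. The
optimality relations in Lemma~\ref{lem:basic} are standard
\cite[Sec.~3.3]{Boyd:2011}. The second is also the starting point of
\cite{Franca:2018}, and the first is applied to continuous limits in
\cite{Franca:nonsmooth,Zhou:2020}. The quantity that telescopes is a multiple
of Nesterov's auxiliary sequence, whose continuous form $t\dot X + (r-1)X$
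underlies the Lyapunov functions of \cite{Su:2016} and the first-order system
of \cite{Krichene:2015}. What we add is its use in passing to the limit.

\subsection{Paper contributions}

Section~\ref{sec:limits} contains the whole proof of the two theorems of
\cite{Franca:2018}, stated here as Theorems~\ref{th:admm} and~\ref{th:aadmm}.
The assumptions on $f$, $g$ and $A$ are unchanged, the limit is only assumed to
be continuous, and every $r>0$ is allowed in place of $r\ge3$. The proof uses
no expansion, no regularization and no theory of differential equations.

Section~\ref{sec:existence} goes beyond those theorems and is not needed to
prove them. It shows that continuous limits always exist along subsequences,
and that no subsequence is needed when the flow has a unique solution. We know
of no earlier proof of this for A-ADMM.

\subsection{Notation}

Norms and inner products are Euclidean. Our standing hypothesis is that of
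\cite{Franca:2018}.

\begin{assumption}
\label{ass:basic}
Both $f$ and $g$ are convex and of class $C^1$, and the columns of $A$ are
linearly independent.
\end{assumption}

We write $\sigma>0$ for the least singular value of $A$, and set
\begin{equation}
A^+ = (A^TA)^{-1}A^T, \qquad F(x) = -(A^TA)^{-1}\nabla V(x),
\end{equation}
so that $A^+A = I$. As in \cite{Su:2016}, a solution of \eqref{eq:flow2} is
$C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$, and satisfies the equation for
$t>0$.

\section{Continuous Dynamical Systems}
\label{sec:limits}

With penalty parameter $\rho>0$, both algorithms take the form
\begin{subequations}
\label{eq:alg}
\begin{align}
x_{k+1} &= \argmin_x \ f(x) + \tfrac{\rho}{2}\|Ax - \hat z_k + \hat u_k\|^2,
\label{eq:alg_x}\\
z_{k+1} &= \argmin_z \ g(z) + \tfrac{\rho}{2}\|Ax_{k+1} - z + \hat u_k\|^2,
\label{eq:alg_z}\\
u_{k+1} &= \hat u_k + Ax_{k+1} - z_{k+1},
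\label{eq:alg_u}
\end{align}
\end{subequations}
where $\hat z_k = z_k + \gamma_k(z_k - z_{k-1})$ and
$\hat u_k = u_k + \gamma_k(u_k - u_{k-1})$. We set $\gamma_0 = 0$, so terms of
index $-1$ are absent. Iteration $k$ is placed at time $t_k = k\delta$, and for
$k\ge1$ the parameters are
\begin{equation}
\text{ADMM:}\ \ \gamma_k = 0,\ \ \delta = \frac1\rho;
\qquad\quad
\text{A-ADMM:}\ \ \gamma_k = \frac{k-1}{k+r-1},\ \ \delta = \frac{1}{\sqrt\rho}.
\end{equation}
The point $x_0$ is fixed. All other iterates may depend on $\rho$.

\begin{definition}
\label{def:limit}
A pair $(X,Z)$ of continuous curves on $[0,\infty)$ is a \emph{continuous
limit} of \eqref{eq:alg} along a sequence $\rho\to\infty$ if, for every $T>0$,
\begin{equation}
\max_{t_k\le T}\ \big(\|x_k - X(t_k)\| + \|z_k - Z(t_k)\|\big) \to 0.
\end{equation}
\end{definition}

In particular $X(0) = x_0$. The setting of \cite{Franca:2018}, where
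$x_k = X(t_k)$ and $z_k = Z(t_k)$ for smooth curves, is a special case. We
introduce a discrete position, velocity and force:
\begin{equation}
y_k = A^+z_k, \quad
v_k = \frac{y_{k+1}-y_k}{\delta}, \quad
F_k = -(A^TA)^{-1}\big(\nabla f(x_{k+1}) + A^T\nabla g(z_{k+1})\big).
\end{equation}

\begin{lemma}
\label{lem:basic}
For all $k\ge0$,
\begin{equation}
\label{eq:exact}
\rho\, u_{k+1} = \nabla g(z_{k+1}), \qquad
\rho\delta\,(v_k - \gamma_k v_{k-1}) = F_k.
\end{equation}
If $(X,Z)$ is a continuous limit, then $Z = AX$ and, uniformly on bounded time
intervals,
\begin{equation}
\label{eq:limits}
y_k - X(t_k) \to 0, \qquad F_k - F(X(t_k)) \to 0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:alg_u}, the optimality conditions of \eqref{eq:alg_z} and
\eqref{eq:alg_x} read
\[
\nabla g(z_{k+1}) = \rho\, u_{k+1}, \qquad
\nabla f(x_{k+1}) + \rho A^T(u_{k+1} + z_{k+1} - \hat z_k) = 0.
\]
Substitute the first into the second and multiply by $(A^TA)^{-1}$ to get
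\eqref{eq:exact}. Given a continuous limit, the $z_k$ are bounded on each
bounded time interval, so there
$Ax_{k+1} - z_{k+1} = u_{k+1} - \hat u_k = O(1/\rho)$ for $k\ge2$. Hence
$Z = AX$. Now \eqref{eq:limits} follows from $A^+A = I$ and the uniform
continuity of the gradients on compact sets.
\end{proof}

\subsection{ADMM}

Without momentum, the steps can be summed as they stand.

\begin{theorem}
\label{th:admm}
If $(X,Z)$ is a continuous limit of ADMM on the time scale $t = k/\rho$, then
$X$ solves \eqref{eq:flow1}.
\end{theorem}

\begin{proof}
Here \eqref{eq:exact} says $v_k = F_k$, so
$y_k - y_0 = \delta\sum_{j<k}F_j$. Take $k = \lceil t/\delta\rceil$. By
\eqref{eq:limits}, this identity tends to $X(t) - x_0 = \int_0^t F(X(s))\,ds$.
\end{proof}

\subsection{A-ADMM}

With momentum, we sum the discrete counterpart of
$t\ddot X + r\dot X = \tfrac{d}{dt}\big(t\dot X + (r-1)X\big)$.

\begin{theorem}
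\label{th:aadmm}
Let $r>0$. If $(X,Z)$ is a continuous limit of A-ADMM on the time scale
$t = k/\sqrt\rho$, then $X$ solves \eqref{eq:flow2}.
\end{theorem}

\begin{proof}
Here \eqref{eq:exact} says $v_j = \gamma_j v_{j-1} + \delta F_j$. Since
$\gamma_1 = 0$ and $0\le\gamma_j\le1$, on any bounded time interval we have
$\|v_k\|\le Ct_k$ for $k\ge1$, where $C$ bounds the $\|F_j\|$.
Multiply the recursion by $(j+r-1)\delta$. The left side becomes
$t_jv_j + (r-1)(y_{j+1}-y_j)$ and the momentum term becomes $t_{j-1}v_{j-1}$,
so the sum over $j = 1,\dots,k$ telescopes:
\begin{equation}
\label{eq:telescope}
t_kv_k + (r-1)(y_{k+1} - y_1)
= \delta\sum_{j=1}^k \big(t_j + (r-1)\delta\big)F_j.
\end{equation}
Fix $t>0$ and take $k = \lceil t/\delta\rceil$. By \eqref{eq:limits} and
\eqref{eq:telescope}, $v_k$ converges to the vector $v(t)$ given by
\begin{equation}
\label{eq:integrated}
t\,v(t) + (r-1)\big(X(t) - x_0\big) = \int_0^t sF(X(s))\,ds.
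\end{equation}
Thus $v$ is continuous for $t>0$, and since $\|v(t)\|\le Ct$ it extends
continuously by $v(0) = 0$. Bounded convergence in
$y_{k+1} - y_1 = \int_0^{t_k} v_{\lceil s/\delta\rceil}\,ds$ gives
$X(t) - x_0 = \int_0^t v(s)\,ds$. Hence $\dot X = v$ and $\dot X(0) = 0$. Now
\eqref{eq:integrated} shows that $v$ is $C^1$ for $t>0$, and differentiating
it gives $t\ddot X + r\dot X = tF(X)$.
\end{proof}

This completes the proof of the two theorems of \cite{Franca:2018}. We add two
observations.
\begin{itemize}
\item Convexity has served only to make the updates \eqref{eq:alg} well
defined. The three proofs above hold for any $C^1$ functions $f$ and $g$ for
which the subproblems have minimizers, however these are chosen. We use this in
the next section.
\item Identity \eqref{eq:integrated} leads directly to the known $O(1/t^2)$
rate, by the argument of \cite{Su:2016,Franca:2018}. Let $X^\star$ minimize $V$,
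with value $V^\star$, and put $W = t\dot X + (r-1)(X - X^\star)$, so that
$\dot W = tF(X)$. By convexity,
$\mathcal{E} = t^2(V(X) - V^\star) + \tfrac12\|AW\|^2$ satisfies
\[
\dot{\mathcal{E}} = 2t\,(V(X) - V^\star)
- (r-1)\,t\,\langle\nabla V(X), X - X^\star\rangle
\le (3-r)\,t\,(V(X) - V^\star).
\]
For $r\ge3$ and $t>t_0\ge0$ we get $V(X(t)) - V^\star\le\mathcal{E}(t_0)/t^2$.
\end{itemize}

\section{Existence and Convergence Analysis}
\label{sec:existence}

We now show that the limits identified above exist. We suppose that the
initialization obeys
\begin{equation}
\label{eq:init}
z_0\to Ax_0 \quad\text{and}\quad u_0\to0 \qquad\text{as } \rho\to\infty,
\end{equation}
as it does for the usual choice $z_0 = Ax_0$, $u_0 = 0$. No generality is lost:
by Lemma~\ref{lem:basic} and $u_0 = u_1 - (Ax_1 - z_1)$, condition
\eqref{eq:init} holds along any sequence that has a continuous limit.

\subsection{Existence of continuous limits}

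\begin{theorem}
\label{th:existence}
Assume \eqref{eq:init}. For both ADMM and A-ADMM, every sequence
$\rho\to\infty$ has a subsequence along which a continuous limit exists.
\end{theorem}

\begin{proof}
\emph{Bounded gradients.} Suppose first that $\nabla f$ and $\nabla g$ are
bounded, so that $\|F_k\|\le C$. This step does not use convexity. By
\eqref{eq:exact}, $\|v_k\|\le C$ for ADMM and $\|v_k\|\le Ct_{k+1}$ for A-ADMM.
Also $y_0\to x_0$. By the Arzel\`a--Ascoli theorem, the polygonal curves through
the points $(t_k,y_k)$ converge locally uniformly, along a subsequence, to a
curve $X$. By \eqref{eq:alg_u}, \eqref{eq:exact} and \eqref{eq:init}, both
$Ax_k - z_k$ and $x_k - y_k = A^+(Ax_k - z_k)$ tend to zero uniformly in $k$.
Hence $(X,AX)$ is a continuous limit.

\emph{A bound on the flows.} Now assume only Assumption~\ref{ass:basic}, and fix
$T>0$. Let $X$ solve either flow on $[0,\tau]$, where $\tau\le T$. Put
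$D = \max_{[0,\tau]}\|X - x_0\|$ and $G = \|\nabla V(x_0)\|$. Convexity gives
$V(x_0) - V(X)\le GD$. Along \eqref{eq:flow1} we have
$\tfrac{d}{dt}V(X) = -\|A\dot X\|^2$, so $\int_0^\tau\|A\dot X\|^2dt\le GD$.
Along \eqref{eq:flow2}, the energy $\tfrac12\|A\dot X\|^2 + V(X)$ has
derivative $-\tfrac rt\|A\dot X\|^2\le0$, so $\|A\dot X\|^2\le2GD$. In both
cases the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:apriori}
\sigma^2D^2\le T\int_0^\tau\|A\dot X\|^2\,dt\le T(1+2T)\,GD,
\qquad\text{so}\qquad
D\le R\equiv\frac{T(1+2T)\,G}{\sigma^2}.
\end{equation}

\emph{Truncation.} Let $B$ be the closed ball of radius $R+1$ about $x_0$.
Multiply $f$ and $g$ by smooth, compactly supported functions that equal $1$ on
neighborhoods of $B$ and $A(B)$, respectively. Run \eqref{eq:alg} on the
truncated functions from the same initial data, choosing any minimizers. These
exist because the subproblems are coercive. The first step provides a
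continuous limit $(X,AX)$ along a subsequence, and $X$ solves the truncated
flow by Theorem~\ref{th:admm} or~\ref{th:aadmm}.

Until $X$ first reaches the boundary of $B$, it also solves the original flow.
By \eqref{eq:apriori}, it therefore stays in $B$ on $[0,T]$. For large $\rho$,
the truncated iterates $x_k$ and $z_k$ with $t_k\le T$ thus lie where the
gradients were not altered. They satisfy the optimality conditions of the
original subproblems, which are strongly convex, so by induction on $k$ they
are the original iterates. This gives convergence on $[0,T]$, and a diagonal
argument over $T = 1,2,\dots$ finishes the proof.
\end{proof}

\subsection{Convergence of the iterates}

Combining existence with Section~\ref{sec:limits} gives a statement that
assumes nothing about the behavior of the iterates.

\begin{corollary}
\label{cor:convergence}
Assume \eqref{eq:init}. Let $\mathcal S$ be the set of solutions on
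$[0,\infty)$ of \eqref{eq:flow1} for ADMM, or of \eqref{eq:flow2} for A-ADMM.
Then $\mathcal S\ne\emptyset$ and, for every $T>0$,
\begin{equation}
\label{eq:convergence}
\lim_{\rho\to\infty}\ \inf_{X\in\mathcal S}\ \max_{t_k\le T}\
\big(\|x_k - X(t_k)\| + \|z_k - AX(t_k)\|\big) = 0.
\end{equation}
For ADMM, $\mathcal S$ consists of a single curve. The same holds for A-ADMM if
$\nabla V$ is locally Lipschitz.
\end{corollary}

\begin{proof}
By Theorems~\ref{th:admm}, \ref{th:aadmm} and~\ref{th:existence}, every
sequence $\rho\to\infty$ has a subsequence with a continuous limit $(X,AX)$,
where $X\in\mathcal S$. This proves $\mathcal S\ne\emptyset$ and
\eqref{eq:convergence}.

Uniqueness follows by the usual arguments. Let $X,Y\in\mathcal S$. For
\eqref{eq:flow1}, convexity gives
\[
\tfrac{d}{dt}\,\tfrac12\|A(X-Y)\|^2
= -\langle\nabla V(X) - \nabla V(Y),\, X-Y\rangle\le0,
\]
so $X = Y$. For \eqref{eq:flow2}, integrating
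$\tfrac{d}{dt}(t^r\dot X) = t^rF(X)$ gives
$\dot X(t) = \int_0^t(s/t)^rF(X(s))\,ds$, and likewise for $Y$. Let $L$ be a
Lipschitz constant of $F$ on a ball containing both curves up to time $T$. Then
$\|X(t) - Y(t)\|\le LT\int_0^t\|X(s) - Y(s)\|\,ds$ on $[0,T]$, and Gr\"onwall's
inequality gives $X = Y$.
\end{proof}

When $\nabla V$ is merely continuous, we do not claim that \eqref{eq:flow2} has
only one solution. Such a claim is not part of the theorem in
\cite{Franca:2018} either, and neither Theorem~\ref{th:aadmm} nor
\eqref{eq:convergence} depends on it.

\section{Conclusions}

The continuous limits of ADMM and A-ADMM follow from the two optimality
relations \eqref{eq:exact} and one summation; see Theorems~\ref{th:admm}
and~\ref{th:aadmm}. For A-ADMM the sum is \eqref{eq:telescope}. It is exact from
the first step and contains no singular coefficient, and it makes the
smoothness of the limit a conclusion. Because this argument does not use
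convexity, it survives truncation of the objective, which gives the existence
of limits and the convergence of the iterates; see Theorem~\ref{th:existence}
and Corollary~\ref{cor:convergence}. These results concern bounded time
intervals as $\rho\to\infty$, and they imply no convergence rate for A-ADMM at
a fixed penalty parameter.

\begin{thebibliography}{99}

\bibitem{Glowinski:1975}
R.~Glowinski and A.~Marroco, ``Sur l'approximation, par \'el\'ements finis
d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de
probl\`emes de Dirichlet non lin\'eaires,'' RAIRO Anal. Num\'er. \textbf{9}
(1975) 41--76.

\bibitem{Gabay:1976}
D.~Gabay and B.~Mercier, ``A dual algorithm for the solution of nonlinear
variational problems via finite element approximation,'' Comput. Math. Appl.
\textbf{2} (1976) 17--40.

\bibitem{Boyd:2011}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato and J.~Eckstein, ``Distributed
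optimization and statistical learning via the alternating direction method of
multipliers,'' Found. Trends Mach. Learn. \textbf{3} (2011) 1--122.

\bibitem{Goldstein:2014}
T.~Goldstein, B.~O'Donoghue, S.~Setzer and R.~Baraniuk, ``Fast alternating
direction optimization methods,'' SIAM J. Imaging Sci. \textbf{7} (2014)
1588--1623.

\bibitem{Nesterov:1983}
Y.~Nesterov, ``A method of solving a convex programming problem with
convergence rate $O(1/k^2)$,'' Soviet Math. Dokl. \textbf{27} (1983) 372--376.

\bibitem{Franca:2018}
G.~Fran\c ca, D.~P.~Robinson and R.~Vidal, ``ADMM and accelerated ADMM as
continuous dynamical systems,'' Proc. ICML, PMLR \textbf{80} (2018) 1559--1567.
Theorem numbers refer to arXiv:1805.06579.

\bibitem{Franca:nonsmooth}
G.~Fran\c ca, D.~P.~Robinson and R.~Vidal, ``A nonsmooth dynamical systems
perspective on accelerated extensions of ADMM,'' arXiv:1808.04048.

\bibitem{Franca:2021}
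G.~Fran\c ca, D.~P.~Robinson and R.~Vidal, ``Gradient flows and proximal
splitting methods: A unified view on accelerated and stochastic optimization,''
arXiv:1908.00865.

\bibitem{Yuan:2019}
H.~Yuan, Y.~Zhou, C.~J.~Li and Q.~Sun, ``Differential inclusions for modeling
nonsmooth ADMM variants: A continuous limit theory,'' Proc. ICML, PMLR
\textbf{97} (2019) 7232--7241.

\bibitem{Zhou:2020}
X.~Zhou, H.~Yuan, C.~J.~Li and Q.~Sun, ``Stochastic modified equations for
continuous limit of stochastic ADMM,'' arXiv:2003.03532.

\bibitem{Su:2016}
W.~Su, S.~Boyd and E.~J.~Cand\`es, ``A differential equation for modeling
Nesterov's accelerated gradient method: Theory and insights,'' J. Mach. Learn.
Res. \textbf{17}(153) (2016) 1--43.

\bibitem{Coddington:1955}
E.~A.~Coddington and N.~Levinson, \emph{Theory of Ordinary Differential
Equations}, McGraw-Hill, 1955.

\bibitem{Krichene:2015}
W.~Krichene, A.~Bayen and P.~L.~Bartlett, ``Accelerated mirror descent in
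continuous and discrete time,'' Adv. Neural Inf. Process. Syst. \textbf{28}
(2015).

\end{thebibliography}

\end{document}
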